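\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Het}{\operatorname{Het}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\mathrm{sp}}

\title{When Privacy Rescues Byzantine Robustness:\\ A Near-Tight Transfer Theorem and a Sharp Threshold at $\sqrt{2\ln n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local differential privacy (LDP) and Byzantine robustness are usually seen as competing requirements. We show that, for the population risk on i.i.d.\ data, privacy can instead be what makes robust gradient descent work, and we determine how much of it is needed.
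We first prove a transfer theorem for fully interactive $\varepsilon$-LDP protocols with $n$ participants holding $m$ records each. Every bounded query computed from the transcript generalizes on the \emph{individual} local datasets, with mean squared error $\widetilde O(1/m+\min\{\varepsilon^2,1\}e^{\varepsilon}/n)$. The bound is dimension-free, tight up to a logarithm, and informative up to $\varepsilon\approx\ln n$.
We then establish a phase transition for \texttt{Safe-DGD} on high-dimensional smooth convex problems with a constant Byzantine fraction. Let $s$ be the signal-to-noise ratio of one record over the whole run, and let $m$ be polynomial in $n$. After optimal tuning, the worst-case excess population risk is $n^{-\Omega(1)}$ at $s=(1-\eta)\sqrt{2\ln n}$ and $\Theta(1/\ln n)$ at $s=(1+\eta)\sqrt{2\ln n}$. The noise helps because it hides the data: the gain disappears if the attackers are given the records.
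\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from updates sent by many participants. Two defenses are commonly deployed. Participants add noise to their updates to obtain local differential privacy (LDP), and the server replaces averaging by a robust aggregation rule to withstand Byzantine participants. A robust rule is accurate when the honest updates agree, and noise makes them disagree. The two defenses therefore appear to work against each other.

Honest updates can disagree for a second reason. Local datasets are reused across rounds, and the attackers, who read the updates, influence where the next gradients are computed. They may steer the model to a point where each local dataset is unrepresentative in a different way. Privacy should make this harder. This paper quantifies by how much.

\textbf{Related work.}
Allouah et al.~\cite{trilemma} proved a trilemma between privacy, robustness and optimization error; see~\cite{islamov,xiang} for recent developments. Boudou et al.\ studied generalization through the stability of robust aggregation~\cite{boudou25,boudou26b}. Our starting point is their analysis of the private case~\cite{source}. They show that attackers who run a membership inference attack (MIA) make the algorithm unstable. The instability grows with the noise until the MIA stops working, which happens at a constant privacy level. They ask whether privacy noise can also mitigate Byzantine failures, and conclude that the weak privacy used in practice is in tension with generalization. Their results concern the gap between training and test risk, which is also small for a model that learns nothing.

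For i.i.d.\ data, the classical population guarantees for robust gradient descent use uniform convergence and degrade with the dimension~\cite{chen,yin}. Hoang~\cite{hoang} shows a harmful effect of dimension when single-sample gradients are aggregated. Methods that use fresh samples in each round avoid data reuse altogether~\cite{alistarh}. Without attackers, full-batch gradient descent can overfit nonsmooth convex losses~\cite{amir,livni}, but it is stable on smooth ones~\cite{hardt}.

Transfer theorems derive generalization from differential privacy~\cite{dwork,bassily,jung}. Their error is of order $e^\varepsilon-1$, so they say nothing for $\varepsilon\ge1$. When each participant holds one record and is queried once, amplification by shuffling~\cite{erlingsson,fmt} improves this to about $\sqrt{e^\varepsilon/n}$ for the \emph{pooled} dataset. The scale $\sqrt{2\ln n}$ also appears in the privacy analysis of shuffled Gaussian noise; see~\cite{ertan}. Shuffling erases who holds which record, however, so it does not control the disagreement between participants, on which robust aggregation depends. This leaves open the question: \emph{can privacy noise lower the population risk under Byzantine attacks, and how much privacy does that take?}

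\textbf{Contributions.}
We answer this question for i.i.d.\ data. Our main tool is a transfer theorem that controls the local datasets separately, for every fully interactive LDP protocol (Theorem~\ref{th:transfer}). For pure LDP it is tight up to a logarithm (Proposition~\ref{prop:tight}). For \texttt{Safe-DGD}, the algorithm studied in~\cite{source}, we obtain two regimes in the signal-to-noise ratio $s$ of a record.

\textbf{(i) Below $\sqrt{2\ln n}$.} No attack can make the honest gradients disagree appreciably. Every robust rule then has polynomially small excess population risk, as long as the noise is not so large as to drown the gradients (Theorem~\ref{th:ub}). This includes privacy levels at which an MIA against a named participant succeeds with probability tending to one.

\textbf{(ii) Above $\sqrt{2\ln n}$.} The attackers can tell \emph{which} participant holds a record, and they use this to create a disagreement that grows exponentially over time. With SMEA or the geometric median, the excess population risk is $\Omega(1/\ln(nm))$ however the step size and the number of rounds are tuned (Theorem~\ref{th:lb}).

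The two thresholds match, including the constant (Corollary~\ref{cor}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setting.}
There are $n$ participants, of which $f<n/2$ are Byzantine. The honest ones form a set $\Hs$ of size $N=n-f\ge2$. Participant $i\in\Hs$ holds records $z_{i1},\dots,z_{im}\in\mathcal Z$, with empirical distribution $\hat p_i$. All records are i.i.d.\ from one distribution $p$. We write $pq=\int q\,dp$ and $\|\cdot\|$ for the Euclidean norm. For a loss $\ell$, let $R(\theta)=p\,\ell(\theta;\cdot)$ and $\widehat R_i(\theta)=\hat p_i\,\ell(\theta;\cdot)$.

Unless stated otherwise, $\Theta$ is the unit ball of $\R^d$ and $\|\nabla\ell(\theta;z)\|\le1$ on $\Theta$. The excess population risk of an output $\hat\theta$ is
\[
\mathcal E=\E\,R(\hat\theta)-\min_\Theta R .
\]
The Byzantine participants collude, know $\ell$ and $p$, and have unlimited computing power. As in~\cite{source}, they read all honest messages, and they may do so before replying in the same round. They have no other access to the honest records or private coins.

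\textbf{Robust distributed optimization.}
For $g_1,\dots,g_n\in\R^d$ and $I\subseteq[n]$, let $\bar g_I$ and $\Sigma_I$ be the mean and empirical covariance of $(g_i)_{i\in I}$.

\begin{definition}[\cite{trilemma,mixing}]
A rule $F$ is \emph{$(f,\kappa)$-robust} if $\|F(g_1,\dots,g_n)-\bar g_I\|^2\le\kappa\tr\Sigma_I$ for all inputs and all $I$ of size $n-f$. It is \emph{spectrally} $(f,\kappa)$-robust if this holds with $\|\Sigma_I\|_{\spn}$ in place of the trace. We set $d_F=1+d/N$ for spectrally robust rules and $d_F=d$ otherwise.
\end{definition}

SMEA outputs $\bar g_I$ for the set $I$ of size $n-f$ that minimizes $\|\Sigma_I\|_{\spn}$; we break ties lexicographically. The geometric median (GM) minimizes $\sum_i\|\cdot-g_i\|$; if the minimizers form a segment, we take its midpoint. When $f/n\le\alpha<1/2$, SMEA is spectrally robust~\cite{trilemma} and GM is robust~\cite{mixing}, with $\kappa$ bounded in terms of $\alpha$. Both rules commute with translations.

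\textbf{Differential privacy.}
In a \emph{protocol}, the honest participants send finitely many messages. Each message is a function of the earlier communication and of the sender's records and private coins. A participant may speak any number of times. The \emph{transcript} $\Pi$ consists of these messages and of the coins of the server and the attackers, so it determines all iterates and outputs. The protocol is \emph{$(\varepsilon,\delta)$-LDP} if, for every Byzantine strategy, all honest datasets $\mathcal S,\mathcal S'$ differing in one record, and every event $O$,
\[
\Prob(\Pi\in O\mid\mathcal S)\le e^\varepsilon\,\Prob(\Pi\in O\mid\mathcal S')+\delta .
\]

\textbf{The \texttt{Safe-DGD} algorithm.}
Starting from $\theta_0=0$, the algorithm of~\cite{trilemma,source} performs, for $t=0,\dots,T-1$,
\[
g_t^{(i)}=\nabla\widehat R_i(\theta_t)+\xi_t^{(i)}\quad(i\in\Hs),\qquad
\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\gamma F(g_t^{(1)},\dots,g_t^{(n)})\big),
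\]
with independent $\xi_t^{(i)}\sim\mathcal N(0,\sigma^2I_d)$. It returns either $\theta_T$ or an iterate drawn uniformly from $\theta_0,\dots,\theta_T$. We measure its privacy by
\[
s=\frac{\sqrt T}{m\sigma}\in(0,\infty].
\]
By Gaussian composition~\cite{dong}, it is $(\varepsilon,\delta)$-LDP with $\varepsilon=2s^2+2s\sqrt{2\ln(1/\delta)}$. The weak privacy regime of~\cite{source} is $s=\Omega(1)$.

\textbf{Generalization on local datasets.}
A \emph{query} is a measurable map $q$ from $\mathcal Z$ to the unit ball of a Euclidean space, chosen as a function of $\Pi$. Define
\[
\Het(q)=\frac1N\sum_{i\in\Hs}\|\hat p_iq-pq\|^2 .
\]
If $|\ell|\le1$ and $q=\ell(\hat\theta;\cdot)$, then $\sqrt{\Het(q)}$ bounds the usual generalization error. If $q=\nabla\ell(\theta_t;\cdot)$, then $\Het(q)$ bounds the heterogeneity of the honest gradients at $\theta_t$. A query that is independent of the data has $\E\Het(q)\le1/m$.

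\section{A sharp privacy threshold for Byzantine-robust learning}

Throughout, $C$ denotes a universal constant, and $\chi(\varepsilon)=\min\{(e^\varepsilon-1)^2,e^\varepsilon\}$.

\paragraph{Upper bounds.}
We begin with the transfer theorem and its tightness. Both are proved in Appendix~\ref{app:transfer}.

\begin{theorem}\label{th:transfer}
Consider the setting of Section~\ref{sec:prelim}, any Byzantine strategy and any query $q$.
\begin{enumerate}[label=(\roman*)]
\item For every $(\varepsilon,\delta)$-LDP protocol and every integer $1\le k\le m$,
\[
\E\Het(q)\le C\Big(\frac1k+\frac{\chi(\varepsilon)\ln(2Nk)}{N}+\sqrt\delta\Big).
\]
\item For \textnormal{\texttt{Safe-DGD}} with $s\le\sqrt{2\ln N}-\Delta$, where $\Delta\ge0$,
\[
\E\Het(q)\le C\Big(\frac1m+e^{-\Delta^2/16}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:tight}
For all $N,m$ and $\varepsilon>0$, there are a distribution, a one-round $(\varepsilon,0)$-LDP protocol and a query such that $\E\Het(q)\ge C^{-1}\big(1/m+\min\{1,\chi(\varepsilon)/N\}\big)$.
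\end{proposition}

Neither bound in Theorem~\ref{th:transfer} depends on the dimension or requires convexity. Part~(i) also covers minibatches, momentum and local steps. With $k=m$, it shows that reused records behave like fresh ones once $N\ge\chi(\varepsilon)\,m\ln(2Nm)$ and $\delta\le m^{-2}$. With $k=\min\{m,N\}$, it is informative up to $\varepsilon=\ln N-\ln\ln N-O(1)$.

Applying the theorem to gradients bounds the population risk. The proof is in Appendix~\ref{app:ub}.

\begin{theorem}\label{th:ub}
Run \textnormal{\texttt{Safe-DGD}} with an $(f,\kappa)$-robust rule, and let $\mathfrak h$ be any bound from Theorem~\ref{th:transfer} that applies. Suppose $\ell(\cdot;z)$ is convex and $d_F\le m^2s^2$. Take $T=\lceil ms/\sqrt{d_F}\rceil$ and $\gamma=T^{-1/2}$, and return a uniformly random iterate. Then, for every Byzantine strategy,
\[
\mathcal E\le C(1+\sqrt\kappa)\Big(\sqrt{\mathfrak h}+\Big(\frac{d_F}{m^2s^2}\Big)^{1/4}\Big).
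\]
\end{theorem}

\paragraph{Lower bounds.}
The guarantee fails as soon as $s$ exceeds $\sqrt{2\ln n}$ by a fixed factor. The proof is in Appendix~\ref{app:lb}.

\begin{theorem}\label{th:lb}
For all $\alpha\in(0,1/2)$ and $\eta\in(0,1)$, there are $c,D,n_0>0$ with the following property. Let $n\ge n_0$, $f=\lfloor\alpha n\rfloor$, $m\ge1$ and $d\ge Dnm$. Run \textnormal{\texttt{Safe-DGD}} with $F\in\{\mathrm{SMEA},\mathrm{GM}\}$, $\gamma\in(0,1]$, $T\le e^{nm}$, either output, and
\[
s\ge(1+\eta)\sqrt{2\ln n}.
\]
Then there are a convex, $1$-Lipschitz, $1$-smooth loss, a distribution and a Byzantine strategy such that
\[
\mathcal E\ge c/\ln(nm).
\]
If $\gamma T\ge D\ln(nm)$, the loss can be taken $c$-strongly convex, with $\mathcal E\ge c$. If the attackers are given the honest records, both conclusions hold for every $s$.
\end{theorem}

The last sentence shows that the gain in Theorem~\ref{th:ub} cannot be explained by regularization. The same noise stops helping once the records are known.

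\paragraph{A phase transition in the population risk.}
Let $\mathcal E^*(s)$ be the worst-case excess population risk of \texttt{Safe-DGD} at privacy level $s$, after optimal tuning. The worst case is over convex, $1$-Lipschitz, $1$-smooth losses, distributions and Byzantine strategies. It is then minimized over $\gamma\le1$, $T\le e^{nm}$ and the two outputs.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1/2)$, $b>1$, $\vartheta\in(0,\infty]$ and $F\in\{\mathrm{SMEA},\mathrm{GM}\}$. Let $f=\lfloor\alpha n\rfloor$, $m=\lceil n^b\rceil$ and $d=\lceil nm\ln n\rceil$. As $n\to\infty$,
\[
\mathcal E^*\big(\vartheta\sqrt{2\ln n}\big)=
\begin{cases}
n^{-\Omega(1)}&\text{if }\vartheta<1,\\[2pt]
\Theta(1/\ln n)&\text{if }\vartheta>1.
\end{cases}
\]
Moreover, $\mathcal E^*(s)\ge3/4$ for $s\le1/(4m\sqrt n)$. For SMEA, any $b>0$ is allowed.
\end{corollary}

As the noise increases, the population risk thus drops abruptly and eventually rises again. This is the reverse of the shape found for stability in~\cite{source}. The two findings are compatible, since stability concerns worst-case neighboring datasets and our data are i.i.d.

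We sketch why the transition occurs at $\sqrt{2\ln n}$. The upper bound starts from a fact that does not involve privacy (Lemma~\ref{lem:split}). In any protocol, a query splits, for each participant, into a part that generalizes and a part of squared $L^2(p)$-norm about $1/N$. A query can therefore overfit many participants only by targeting each of them on a set of probability about $1/N$. Privacy prevents this unless the transcript multiplies the probability of a record by about $N$. With Gaussian noise the multiplier is about $e^{s^2/2}$, which equals $N$ at $s=\sqrt{2\ln N}$.

Above this level, the holder of a record stands out among $n$ Gaussian scores. As in~\cite{source}, the attackers first listen and then act. They label each possible record according to its most likely holder. Our loss contains a narrow cone for every possible labeling, in the spirit of Feldman's construction~\cite{feldman}. At distance $r$ along the cone of the inferred labeling, the honest gradients disagree by order $r$. The aggregation rule then lets through a bias of order $r$, which the attackers use to increase $r$. After time $\gamma t=O(\ln(nm))$, the model is far from the optimum. Stopping earlier leaves an optimization error of order $1/\ln(nm)$.

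\section{Conclusion}

On i.i.d.\ data, LDP implies generalization far into the weak privacy regime, and it does so participant by participant. For high-dimensional robust gradient descent, this is the difference between polynomial and logarithmic population risk, and the transition occurs at $s=\sqrt{2\ln n}$.

Our lower bound concerns full-batch \texttt{Safe-DGD} with two aggregation rules, and is not a lower bound for all protocols. We have not optimized the exponents below the threshold, and we do not know whether the logarithm in Theorem~\ref{th:transfer} is needed. Extending the threshold to participants with different but overlapping distributions is a natural next step.

\appendix

\section{Local privacy implies generalization on local datasets}\label{app:transfer}

\subsection{Supporting lemmas}

In this subsection, $p$ is uniform on $[K]$ with $K\ge2$, and each honest participant holds $k$ records. Fix a protocol and a query $q$, and set $\bar q=q-pq$. Write $\|g\|_p^2=\int\|g\|^2dp$. Then $\|\bar q(z)\|\le2$ and $\|\bar q\|_p\le1$. Let $\bar\E$ denote expectation combined with an average over $i\in\Hs$ and $j\in[k]$, and let $\lambda=(\ln K)/N$.

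The first lemma assumes no privacy. It uses Lieb's theorem~\cite{lieb}: for symmetric $H$, the map $X\mapsto\tr\exp(H+\log X)$ is concave on positive definite matrices. The potential in the proof comes from matrix concentration~\cite{tropp,minsker}. We apply it to posterior second moments.

\begin{lemma}\label{lem:split}
There are decompositions $\bar q=r_i+g_i$, $i\in\Hs$, determined by $\Pi$, such that $pg_i=0$, $\|g_i\|_p\le1$, and
\[
\bar\E\Big[k\|\hat p_ir_i\|^2+\|r_i(z_{ij})\|^2+\lambda^{-1}\|g_i\|_p^2\Big]\le3 .
\]
\end{lemma}

\begin{proof}
Reveal the coins of the server and the attackers, and then the honest messages one at a time. Let $(\mathcal F_t)$ be the resulting filtration. The participants' private states (records and coins) are independent given $\mathcal F_0$. Each message is a function of the past and of a single private state. By induction, the states remain independent given $\mathcal F_t$, and a message changes the conditional law of its sender's state only.

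On the space of real functions on $[K]$ with mean zero, equipped with the inner product of $L^2(p)$, define positive semidefinite operators $A_i(t)$ by
\[
\langle g,A_i(t)g\rangle=\E\big[k(\hat p_ig)^2+\hat p_i(g^2)\mid\mathcal F_t\big].
\]
Each $A_i(t)$ is a martingale with $A_i(0)=2I$, and it moves only when participant $i$ speaks. By Lieb's theorem and Jensen's inequality,
\[
\Phi_t=\tr\exp\Big(\sum_{i\in\Hs}\log\big(I+\lambda A_i(t)\big)\Big)
\]
is a supermartingale, with $\Phi_0\le K(1+2\lambda)^N$. Let $A_i$ and $\Phi$ denote the final values. Then
\begin{equation}\label{eq:lieb}
\E\Big\|\sum_i\log(I+\lambda A_i)\Big\|_{\spn}\le\ln\E\Phi\le\ln K+2\lambda N=3\lambda N .
\end{equation}
Define $r_i=(I+\lambda A_i)^{-1}\bar q$ and $g_i=\lambda A_i(I+\lambda A_i)^{-1}\bar q$, where the operators act on each coordinate of $\bar q$ and inner products are summed over coordinates. Then $pg_i=0$ and $\|g_i\|_p\le\|\bar q\|_p\le1$. Since $x/(1+x)\le\ln(1+x)$ for $x\ge0$,
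\[
\langle r_i,A_ir_i\rangle+\lambda^{-1}\|g_i\|_p^2
=\langle\bar q,A_i(I+\lambda A_i)^{-1}\bar q\rangle
\le\lambda^{-1}\langle\bar q,\log(I+\lambda A_i)\bar q\rangle .
\]
Average over $i$ and apply~\eqref{eq:lieb}. Because $r_i$ is determined by $\Pi$, the term $\langle r_i,A_ir_i\rangle$ is the conditional expectation of $k\|\hat p_ir_i\|^2+\hat p_i\|r_i\|^2$ given $\Pi$. The claim follows.
\end{proof}

Privacy controls the parts $g_i$ through a leave-one-out posterior argument, as in~\cite{fs,jung}. Let $V$ consist of a uniformly random pair $(i,j)$, the transcript, and all honest records except $z_{ij}$. Let $P$ be the law of $(V,z_{ij})$. Let $Q$ be the law of $(V,z')$, where $z'\sim p$ is independent of $V$. Then $L=dP/dQ$ is the posterior density of $z_{ij}$ given $V$, relative to $p$.

\begin{lemma}\label{lem:priv}
We have $\E\Het(q)\le C(1/k+B\lambda+\sqrt\rho)$ in each of the following cases.
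\begin{enumerate}[label=(\alph*)]
\item $P(L>B)\le\rho$.
\item The protocol is $(\varepsilon,\rho)$-LDP and $B=(e^\varepsilon-1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=\hat p_i\bar q$ and $\mathfrak h=\bar\E\|X\|^2=\E\Het(q)$. Let $Y=X-\bar q(z_{ij})/k$. It is determined by $V$, and it satisfies $\|Y\|\le2$ and $(\bar\E\|Y\|^2)^{1/2}\le\sqrt{\mathfrak h}+2/k$. Lemma~\ref{lem:split} gives
\[
\bar\E\|g_i(z_{ij})\|^2\le(2+\sqrt3)^2\le16,\qquad
\Gamma:=\bar\E\big[\|g_i\|_p\|Y\|\big]\le\sqrt{3\lambda}\,\big(\sqrt{\mathfrak h}+2/k\big).
\]
Put $W(V,z)=\langle g_i(z),Y\rangle$. Then $\E_PW^2\le64$, $\E_QW^2\le4$ and $\E_QW=0$. By the decomposition of $\bar q$ and Cauchy--Schwarz,
\begin{equation}\label{eq:self}
\mathfrak h=\bar\E\langle\hat p_ir_i,X\rangle+\bar\E\langle g_i(z_{ij}),X\rangle\le\sqrt{3\mathfrak h/k}+8/k+\E_PW .
\end{equation}

In case (a), $\int L^2\mathbf 1_{L\le B}\,dp\le B$ for every value of $V$. Cauchy--Schwarz, applied conditionally on $V$, gives $\E_P[W\mathbf 1_{L\le B}]\le\sqrt B\,\Gamma$. Also $\E_P[W\mathbf 1_{L>B}]\le8\sqrt\rho$.

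In case (b), averaging the privacy inequality gives $P(O)\le e^\varepsilon Q(O)+\rho$ and $Q(O)\le e^\varepsilon P(O)+\rho$ for all events $O$. As measures,
\[
|P-Q|\le(e^\varepsilon-1)Q+(P-e^\varepsilon Q)_++(e^{-\varepsilon}Q-P)_+ .
\]
The last two measures have mass at most $\rho$, and are dominated by $P$ and $Q$ respectively. Hence
\[
\E_PW\le\int|W|\,d|P-Q|\le\sqrt B\,\Gamma+10\sqrt\rho .
\]

In both cases,~\eqref{eq:self} yields
$\mathfrak h\le\sqrt{3\mathfrak h/k}+8/k+\sqrt{3B\lambda}\,(\sqrt{\mathfrak h}+2/k)+10\sqrt\rho$.
Solving this quadratic inequality proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:transfer}}

\textbf{Reduction to a finite domain.}
The measure $\hat p_i$ is the average of the empirical measures of its $k$-subsets of records. By convexity, it suffices to bound $\Het$ computed on a fixed set of $k$ positions, say the first $k$. We condition on the remaining records. This gives a protocol on $k$ records per participant with the same privacy guarantee.

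Let $K=2(Nk)^2$. Draw a pool of $K$ i.i.d.\ points from $p$, with empirical distribution $p_K$. Draw the $Nk$ records from the pool using independent uniform indices. The event $E$ that these indices are distinct has probability at least $3/4$. Given $E$, the records and the transcript have their original law, and the unused pool points are independent of them. Therefore
\[
\E\big[\|p_Kq-pq\|^2\mid E\big]\le2(2Nk/K)^2+2/K=3/(Nk)^2 .
\]
Let $\Het_K$ be defined with $p_K$ in place of $p$. Since it is nonnegative, the original expectation satisfies
\[
\E\Het(q)\le2\,\E[\Het_K(q)\mid E]+\frac6{(Nk)^2}\le\frac83\,\E\Het_K(q)+\frac6k .
\]
Given the pool, the indices are uniform on $[K]$. So Lemma~\ref{lem:priv} applies to $\Het_K$, with $\lambda\le2\ln(2Nk)/N$.

\textbf{Part (i).}
Case (b) gives the bound with $(e^\varepsilon-1)^2$. For $O=\{L>2e^\varepsilon\}$ we have $2e^\varepsilon Q(O)\le P(O)\le e^\varepsilon Q(O)+\delta$, so $P(O)\le2\delta$. Case (a) then gives the bound with $e^\varepsilon$.

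\textbf{Part (ii).}
Fix $(i,j)$ and all other records. Let $P_z$ be the law of $\Pi$ when $z_{ij}=z$, and let $\bar P$ be its average over $z$. Let $P_\emptyset$ be the law of $\Pi$ when the gradient of this record is replaced by $0$ in every round. Then
\[
L=\frac{dP_z}{dP_\emptyset}\cdot\frac{dP_\emptyset}{d\bar P}.
\]
Under $P_z$, the logarithm of the first factor is $\sum_t\big(\langle a_t,\xi^{(i)}_t/\sigma\rangle+\|a_t\|^2/2\big)$, where $a_t=\nabla\ell(\theta_t;z)/(m\sigma)$ is predictable and $\sum_t\|a_t\|^2\le s^2$. By the Chernoff bound, it exceeds $s^2/2+su$ with probability at most $e^{-u^2/2}$, for any $u\ge0$. The transcript has marginal law $\bar P$, so by Markov's inequality the second factor exceeds $e^{u^2/2}$ with probability at most $e^{-u^2/2}$. Thus case (a) holds with
\[
B=e^{(s+u)^2/2},\qquad\rho=2e^{-u^2/2}.
\]
Let $\nu=\sqrt{2\ln N}$. Since $\Het\le4$, we may assume $1\le\Delta\le\nu$. Take $u=\Delta/2$ and $k=\min\{m,N\}$. Then $s+u\le\nu-u$, so $B/N\le e^{-3\Delta\nu/8}$ and
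\[
B\lambda=O\big(\nu^2e^{-3\Delta\nu/8}\big)=O\big(e^{-\Delta^2/8}\big).
\]
Finally, $\sqrt\rho=\sqrt2\,e^{-\Delta^2/16}$ and $1/k\le1/m+e^{-\Delta^2/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

A fixed query taking the values $\pm1$ with equal probability has $\E\Het(q)=1/m$. It remains to obtain the second term.

Let $p$ be uniform on $[K]$ and let $\tau=1/(e^\varepsilon+1)$. We use the unary encoding of~\cite{wang}. For every $z\in[K]$, participant $i$ sends an independent bit $b_i(z)$, which has mean $1/2$ if $i$ holds $z$ and mean $\tau$ otherwise. Replacing a record changes the likelihood by a factor of at most $\frac{1/2}{\tau}\cdot\frac{1-\tau}{1/2}=e^\varepsilon$.

Let $q(z)$ be the vector $(b_i(z))_{i\in\Hs}$ normalized to unit length, or $0$ if all the bits vanish. As $K\to\infty$, collisions among the records and a fresh test point have vanishing probability. Hence the expected $i$th coordinate of $\hat p_iq-pq$ tends to
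\[
\Big(\frac12-\tau\Big)\,\E\big[(1+\mathrm{Bin}(N-1,\tau))^{-1/2}\big]\ge\frac{1/2-\tau}{\sqrt{1+N\tau}} .
\]
The square of the right-hand side is of order $\varepsilon^2/N$ for $\varepsilon\le1$, and of order $\min\{1,e^\varepsilon/N\}$ for $\varepsilon>1$. Jensen's inequality concludes the proof. \qed

\section{Proof of Theorem~\ref{th:ub}}\label{app:ub}

Let $F_t$ be the aggregate in round $t$, and let $\Xi_t$ be the $d\times N$ matrix of honest noises. In this appendix, the matrix norm is the operator norm if $F$ is spectrally robust and the Frobenius norm otherwise. Put $\nu_t=\|\Xi_t\|/\sqrt N$. Then $\E\nu_t^2\le3\sigma^2d_F$. In the spectral case this follows from the standard bound $\E\|\Xi_t\|^2\le\sigma^2((\sqrt d+\sqrt N)^2+1)$.

For $v\in\R^d$, let $G$ be the matrix with columns $g_t^{(i)}-v$, $i\in\Hs$. The honest mean is within $\|G\|/\sqrt N$ of $v$. Centering the columns does not increase the norm, so $F_t$ is within $\sqrt\kappa\,\|G\|/\sqrt N$ of the honest mean. Therefore
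\begin{equation}\label{eq:agg}
\|F_t-v\|\le(1+\sqrt\kappa)\Big[\Big(\frac1N\sum_{i\in\Hs}\|\nabla\widehat R_i(\theta_t)-v\|^2\Big)^{1/2}+\nu_t\Big].
\end{equation}
Take $v=\nabla R(\theta_t)$ and apply Theorem~\ref{th:transfer} to $q=\nabla\ell(\theta_t;\cdot)$. This gives
\[
\big(\E\|F_t-\nabla R(\theta_t)\|^2\big)^{1/2}\le\bar e:=(1+\sqrt\kappa)\big(\sqrt{\mathfrak h}+\sigma\sqrt{3d_F}\big).
\]
Let $\theta^*$ minimize $R$ on $\Theta$. By convexity and nonexpansiveness of the projection,
\[
R(\theta_t)-R(\theta^*)\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\gamma}+\frac\gamma2\|F_t\|^2+2\|F_t-\nabla R(\theta_t)\| .
\]
If $\bar e\le1$, then $\E\|F_t\|^2\le4$. Summing over $t<T$, and bounding the excess risk of $\theta_T$ by $2$, we obtain $\mathcal E\le5/\sqrt T+2\bar e$. This also holds if $\bar e>1$, since $\mathcal E\le2$. Substituting $\sigma=\sqrt T/(ms)$ and the value of $T$ gives the theorem. \qed

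\section{Proof of Theorem~\ref{th:lb}}\label{app:lb}

\subsection{Short runs}

Suppose $\gamma T<D\ln(nm)$, and let $b=\min\{1,1/(2\gamma T)\}$. Consider the two losses $\pm b\langle e_1,\theta\rangle$, and let the attackers follow the protocol. Couple both runs with the run $\theta^0_t$ on the zero loss, using the same noise. Since $F$ commutes with translations, both runs stay within $\gamma Tb\le1/2$ of $\theta_t^0$. Their excess risks at time $t$ are therefore at least $b(1/2\pm\langle e_1,\theta_t^0\rangle)$. One of the two losses has $\mathcal E\ge b/2\ge c/\ln(nm)$.

From now on, $\gamma T\ge D\ln(nm)$. The Byzantine participants are $1,\dots,f$.

\subsection{The construction}

\textbf{Constants.}
Let $M\ge1$ be the universal constant in~\eqref{eq:phi} below, and set
\begin{gather*}
\varrho=\min\Big\{\frac\alpha{10},1-2\alpha\Big\},\quad J=\Big\lceil\frac4\varrho\Big\rceil,\quad
c_1=\frac{\sqrt\varrho}{100J},\quad c_0=\frac{\alpha c_1}{20},\quad\zeta=\frac{c_0\sqrt\varrho}{12},\quad A=\frac7\varrho,\\
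r_*=\frac{c_0}{4A},\quad a=1-\frac\eta8,\quad\lambda=\frac\eta{16},\quad\beta=\frac{\zeta\lambda r_*}{2AM},\quad\mu=2M\beta^3 .
\end{gather*}
These depend only on $\alpha$ and $\eta$. Let $K=\lceil320J^2/\varrho\rceil nm$, $d_0=\lceil8K\ln J\rceil$ and $d_1=d_0+1+K$. For $D$ large enough, $d\ge9d_1/\zeta^2$. We write
\[
\theta=(w,x,y)\in\R^{d_0}\times\R\times\R^{d-d_0-1},
\]
and use superscripts $w,x,y$ for the blocks of other vectors.

\textbf{The loss.}
A \emph{labeling} is a map $\pi:[K]\to\{1/J,2/J,\dots,1\}$. Choose unit vectors $\omega_\pi\in\R^{d_0}$, one per labeling, with pairwise inner products at most $1/2$. A greedy choice succeeds because a cap $\{\langle\cdot,\omega\rangle>1/2\}$ has measure at most $e^{-d_0/8}\le J^{-K}$.

Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,0.9]$ and has $\psi(1)=1$. For $z\in[K]$, let $\varphi_z(0,0)=0$ and otherwise
\[
\varphi_z(w,x)=\sum_\pi\pi(z)\,x\,\|(w,x)\|\;\psi\Big(\frac{\langle w,\omega_\pi\rangle}{\|(w,x)\|}\Big).
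\]
The terms are supported on cones of half-angle $\arccos0.9<30^\circ$, which meet only at the origin. Each term is positively homogeneous of degree two and smooth away from the origin. On the unit sphere, the functions $x$, $\langle w,\omega_\pi\rangle$ and $\|(w,x)\|$ have first and second derivatives of norm at most $1$. By the chain rule and homogeneity, the Hessian of each term is bounded by a universal constant $M$. Hence
\begin{equation}\label{eq:phi}
\nabla\varphi_z\text{ is $M$-Lipschitz},\qquad\nabla\varphi_z(r\omega_\pi,0)=(0,\,r\pi(z))\quad\text{for all }r\ge0 .
\end{equation}
Let $p$ be uniform on $[K]$, and define
\[
\ell(\theta;z)=\tfrac12\theta^\top H\theta+\beta\varphi_z(\beta w,x)+a\,y_z,\qquad H=\operatorname{diag}(\mu I,\lambda,\mu I).
\]
The curvature of the middle term lies between $\pm\operatorname{diag}(M\beta^3I,M\beta,0)$, and therefore between $\pm H/2$. So $\ell$ is $(\mu/2)$-strongly convex and $1$-smooth, and $\|\nabla\ell\|\le3\lambda/2+a\le1$ on $\Theta$. The gradient of $R$ in $(w,x)$ vanishes at $(0,0,y)\in\Theta$, so
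\begin{equation}\label{eq:excess}
R(\theta)-\min_\Theta R\ge R(w,x,y)-R(0,0,y)\ge\mu\|w\|^2/4 .
\end{equation}

Set $v_i=g_t^{(i)}-H\theta_t$. The attackers know these vectors, and the aggregate equals $H\theta_t+F(v_1,\dots,v_n)$. View $\hat p_i$ as a vector in the first $K$ coordinates of the $y$-block. Whatever the attackers do, honest participants satisfy $v_i^y=a\hat p_i+(\xi^{(i)}_t)^y$.

\subsection{Inferring who holds each record}

Assign levels $o_i\in\{1/J,\dots,1\}$ to the honest participants as evenly as possible. Let $T_0=\lceil(1-\eta/8)T\rceil$. For each $z\in[K]$, the attackers average the $z$th coordinate of $v_i^y$ over the rounds $t<T_0$. They find a participant $i$ with the largest average and set $\pi(z)=o_i$. Let $\omega=\omega_\pi$ and $\bar\pi_i=\hat p_i\pi$.

\begin{lemma}\label{lem:event}
For $n\ge n_0$, with probability at least $1/2$, the following hold.
\begin{enumerate}[label=(E\arabic*)]
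\item $\sum_{i\in\Hs}(\bar\pi_i-o_i)^2\le\varrho n/(16J^2)$.
\item $\|\sum_{i\in\Hs}\hat p_i\|^2\le20N/m$.
\item For every $t<T$, the $d\times N$ matrix of honest noises has operator norm at most $3\sigma\sqrt d$. Its first $d_1$ rows have operator norm at most $\zeta\sigma\sqrt d$. Its remaining rows have least singular value at least $\sigma\sqrt d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a record $z=z_{ij}$. Another participant holds the same value with probability at most $nm/K$. Suppose none does. If $\sigma=0$, the record is labeled $o_i$. If $\sigma>0$, the standardized averages for $z$ are independent unit-variance Gaussians. They are centered for $i'\ne i$, and the mean for $i$ is at least
\[
a\sqrt{T_0}/(m\sigma)\ge(1-\eta/4)s\ge(1+\eta/2)\sqrt{2\ln n}.
\]
Comparing all of them with $(1+\eta/4)\sqrt{2\ln n}$ shows that $i$ has the largest one, except with probability $n^{-\eta/2}+n^{-\eta^2/16}$. Now $(\bar\pi_i-o_i)^2$ is at most the fraction of records of $i$ not labeled $o_i$. So the sum in (E1) has expectation at most $\varrho n/(160J^2)$ for large $n$, and (E1) fails with probability at most $0.1$.

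Next, $\E\|\sum_i\hat p_i\|^2\le N/m+N^2/K\le2N/m$, so (E2) fails with probability at most $0.1$.

Finally, let $d'\ge N$. The singular values of a $d'\times N$ standard Gaussian matrix all lie within $\sqrt N+u$ of $\sqrt{d'}$, except with probability $2e^{-u^2/2}$~\cite[Theorem II.13]{ds}. Apply this to the three matrices in (E3) with $u=\sqrt{d_1}\ge\sqrt N$, and recall that $3\sqrt{d_1}\le\zeta\sqrt d$. Then (E3) fails with probability at most $6Te^{-d_1/2}\le0.1$.
\end{proof}

This event depends only on the records and the noise, and we work on it from now on. The assumption on $s$ is used only for (E1). Attackers who are given the records can label them directly, which accounts for the last sentence of the theorem.

\subsection{Steering the aggregation rule}

Let $b_0=\sigma\sqrt d+m^{-1/2}$. Set $h_0=b_0/\sqrt n$ for SMEA and $h_0=b_0$ for GM. We identify $u\in\R^{d_0}$ with $(u,0,0)$.

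\begin{lemma}\label{lem:steer}
Let $\tau\ge0$ and $h=h_0+\tau$. Suppose that in some round the honest vectors are
\begin{equation}\label{eq:pattern}
v_i=(0,\ \tau\bar\pi_i,\ a\hat p_i)+\xi_t^{(i)}+e_i,\qquad\|e_i\|\le\zeta h,\quad e_i^y=0 .
\end{equation}
Then, for every $u\in\R^{d_0}$ with $\|u\|\le c_0h$, the attackers can choose their vectors, as a function of $u$ and the honest vectors, so that $V=F(v_1,\dots,v_n)$ satisfies
\[
\|V^w-u\|\le c_0h/4,\qquad\|V\|\le Ah .
\]
\end{lemma}

\begin{proof}
\emph{Large honest subsets are spread out.}
Let $I\subseteq\Hs$ have $|I|\ge\varrho n$. Each level is used at most $\lceil N/J\rceil\le|I|/2$ times. So the vector $(o_i)_{i\in I}$, after centering, has squared norm
\[
\frac1{2|I|}\sum_{i,j\in I}(o_i-o_j)^2\ge\frac{|I|}{4J^2}.
\]
By (E1),
\begin{equation}\label{eq:spread}
\text{the vector $(\bar\pi_i)_{i\in I}$, after centering, has norm at least }\sqrt{|I|}/(4J).
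\end{equation}
In particular, some $i,j\in I$ satisfy $|\bar\pi_i-\bar\pi_j|\ge1/(4J)$. Moreover,
\[
|\bar\pi_i-\bar\pi_j|\le\|\hat p_i-\hat p_j\|_1\le\sqrt{2m}\,\|\hat p_i-\hat p_j\| .
\]
Apply (E3) separately to the last $d-d_1$ coordinates and to the first $K$ coordinates of the $y$-block. For this pair,
\begin{equation}\label{eq:pair}
\|v_i^y-v_j^y\|\ge\max\Big\{\frac{\sigma\sqrt d}{\sqrt2},\ \frac1{12J\sqrt m}-2\zeta b_0\Big\}\ge\frac{b_0}{30J}.
\end{equation}

\emph{The geometric median.}
Here $b_0\le h$, so the same pair has $|v_i^x-v_j^x|\ge\tau/(4J)-4\zeta h$. Together with~\eqref{eq:pair}, this gives $\|v_i-v_j\|\ge h/(60J)-4\zeta h\ge c_1h$. Let $v_*$ be a geometric median of the honest vectors. It follows that fewer than $\varrho n$ of them are at distance less than $c_1h/2$ from $v_*$.

All attackers send $v_*+u$. At $v_*$, the honest functions $\|\cdot-v_i\|$ have subgradients that sum to zero. Moving to $v_*+u$ changes each of them by at most $2$. If $\|v_i-v_*\|\ge c_1h/2$, the change is at most $2\|u\|/\|v_i-v_*\|\le4c_0/c_1$. The honest sum therefore has a subgradient at $v_*+u$ of norm at most
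\[
2\varrho n+4c_0n/c_1\le2\alpha n/5<f .
\]
The attackers' terms contribute a ball of radius $f$ to the subdifferential. So $V=v_*+u$ is the unique geometric median.

Since $v_*$ lies in the convex hull of the honest vectors, $\|v_*^w\|\le2\zeta h\le c_0h/4$. The $\hat p_i$ have nonnegative entries, so (E2) gives $\sum_i\|\hat p_i\|^2\le20N/m$. Hence
\[
\|v_*\|\le\frac2N\sum_{i\in\Hs}\|v_i\|\le2(\tau+5b_0+\zeta h)\le12h,
\]
and $\|V\|\le13h\le Ah$.

\emph{SMEA.}
Here $b_0\le\sqrt n\,h$. Let $S_I=\sum_{i\in I}(v_i-\bar v_I)(v_i-\bar v_I)^\top$. For honest $I$ with $|I|\ge\varrho n$, use~\eqref{eq:pair} for the $y$-block and~\eqref{eq:spread} for the $x$-coordinate:
\[
\|S_I\|_{\spn}^{1/2}\ge\max\Big\{\frac{b_0}{30\sqrt2J},\ \frac{\tau\sqrt{\varrho n}}{4J}-2\zeta h\sqrt n\Big\}\ge c_1h\sqrt n .
\]
Now let $I$ be the lexicographically first minimizer of $\|S_I\|_{\spn}$ among honest sets of size $n-2f\ge\varrho n$. Let $\Lambda\ge c_1^2h^2n$ be the minimum. Let $u'$ be the projection of $u$ onto the span of the eigenvectors of $S_I$ with eigenvalue at most $\Lambda/2$.

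All attackers send $\bar v_I+(N/f)u'$. The set $[f]\cup I$ then has mean $\bar v_I+u'$ and
\[
S_{[f]\cup I}=S_I+\frac{|I|N}{f}u'u'^\top,\qquad\frac{|I|N}f\|u'\|^2\le\frac{2n}\alpha c_0^2h^2\le\frac\Lambda2 .
\]
The added term acts only on the low eigenspace, so this matrix has spectral norm $\Lambda$. Every set of size $n-f$ contains $n-2f$ honest indices, and $S_{I'}\preceq S_{I''}$ whenever $I'\subseteq I''$. Hence no set of size $n-f$ has spectral norm below $\Lambda$. Sets that contain $[f]$ come first lexicographically, so SMEA selects $[f]\cup I$ and $V=\bar v_I+u'$.

By~\eqref{eq:pattern} and (E3), the matrix of the honest $v_i^w$ has operator norm at most $2\zeta h\sqrt n$. This gives $\|\bar v_I^w\|\le2\zeta h/\sqrt\varrho$ and
\[
\|u-u'\|^2\le\frac2\Lambda\,u^\top S_Iu\le\frac{8\zeta^2}{c_1^2}\|u\|^2\le\zeta^2h^2 .
\]
Thus $\|V^w-u\|\le3\zeta h/\sqrt\varrho=c_0h/4$. Finally, by (E2) and (E3),
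\[
\|V\|\le\tau+\frac{\sqrt{20}}{\varrho\sqrt{nm}}+3\sigma\sqrt{\frac d{\varrho n}}+\zeta h+c_0h\le Ah.\qedhere
\]
\end{proof}

\subsection{Consequence for the lower bound}

Consider a round in which Lemma~\ref{lem:steer} is applied. Before projection, the next iterate is $\theta'=(I-\gamma H)\theta_t-\gamma V$, and $\|\theta'\|\le1+\gamma Ah$. The projection multiplies $\theta'$ by a factor in $[(1+\gamma Ah)^{-1},1]$. We distinguish two cases.

\textbf{Large steps: $\gamma h_0>r_*/2$.}
On all of $\Theta$, the gradient of $\beta\varphi_z(\beta w,x)$ has norm at most $\beta M\le\zeta r_*/2\le\zeta h_0$. So~\eqref{eq:pattern} holds in every round with $\tau=0$. The attackers choose $u$ with $\|u\|=c_0h_0$ and $\langle u,w_t\rangle\le0$. Then, in every round,
\[
\|w_{t+1}\|\ge\frac{3c_0\gamma h_0/4}{1+\gamma Ah_0}\ge\frac{3c_0/4}{2/r_*+A}.
\]
By~\eqref{eq:excess} and Lemma~\ref{lem:event}, $\mathcal E\ge c$ for either output.

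\textbf{Small steps: $\gamma h_0\le r_*/2$.}
Define a deterministic schedule by $r_t=0$ for $t\le T_0$ and
\[
h_t=h_0+\beta^2r_t\quad(t\ge0),\qquad r_{t+1}=\min\{r_*,\ r_t+c_0\gamma h_t/4\}\quad(t\ge T_0).
\]
We show by induction that the attackers can maintain
\begin{equation}\label{eq:inv}
\|w_t-r_t\omega\|\le c_0\gamma h_t/2,\qquad|x_t|\le Ah_t/\lambda .
\end{equation}
This holds at $t=0$. Assume that it holds at time $t$. By~\eqref{eq:phi}, the gradient of $\beta\varphi_z(\beta w,x)$ at $(w,x)=(r_t\omega,0)$ is $(0,\beta^2r_t\pi(z))$. At $(w_t,x_t)$, it differs from this by at most
\[
\beta M\big(\beta\|w_t-r_t\omega\|+|x_t|\big)\le2AM\beta h_t/\lambda\le\zeta h_t .
\]
So~\eqref{eq:pattern} holds with $\tau=\beta^2r_t$. The attackers apply Lemma~\ref{lem:steer} with
\[
u=\frac{(1-\gamma\mu)w_t-r_{t+1}\omega}\gamma .
\]
This requires $\omega$ only for $t\ge T_0$, when it is known. The choice is admissible: since $\mu\le c_0\beta^2/4$,
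\[
\|u\|\le\frac{\|w_t-r_t\omega\|}\gamma+\frac{r_{t+1}-r_t}\gamma+\mu r_t\le c_0h_t .
\]
The $w$-block of $\theta'$ is $r_{t+1}\omega-\gamma(V^w-u)$. After projection,
\begin{align*}
\|w_{t+1}-r_{t+1}\omega\|&\le c_0\gamma h_t/4+r_*\gamma Ah_t=c_0\gamma h_t/2,\\
|x_{t+1}|&\le(1-\gamma\lambda)Ah_t/\lambda+\gamma Ah_t=Ah_t/\lambda .
\end{align*}
As $h_t$ is nondecreasing, this proves~\eqref{eq:inv}.

From round $T_0$ until $r_t$ reaches $r_*$, each round multiplies $h_t$ by $1+c_0\beta^2\gamma/4$. Since $h_t/h_0\le1+\sqrt{nm}$, this takes $O(\ln(nm)/\gamma)$ rounds, with a constant depending only on $\alpha$ and $\eta$. For $D$ large enough, we therefore have $r_t=r_*$ for all $t\ge(1-\eta/16)T$. For these $t$, we have $\gamma h_t\le r_*$, so~\eqref{eq:inv} gives $\|w_t\|\ge r_*/2$. Either output is such an iterate with probability at least $\eta/32$. By~\eqref{eq:excess} and Lemma~\ref{lem:event},
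\[
\mathcal E\ge\frac12\cdot\frac\eta{32}\cdot\frac{\mu r_*^2}{16},
\]
which depends only on $\alpha$ and $\eta$. \qed

\section{Proof of Corollary~\ref{cor}}

Under the assumptions of the corollary, $\kappa=O(1)$ and $d_F/m^2=n^{-\Omega(1)}$.

\textbf{Below the threshold.}
If $\vartheta<1$, Theorem~\ref{th:transfer}(ii) applies with $\Delta=(1-\vartheta-o(1))\sqrt{2\ln n}$. Theorem~\ref{th:ub} then gives $\mathcal E^*=n^{-\Omega(1)}$.

\textbf{Above the threshold.}
If $\vartheta>1$, Theorem~\ref{th:lb} gives $\mathcal E^*=\Omega(1/\ln n)$. For the matching upper bound, take $\gamma=1$, and let $\theta_t^\circ$ be the iterates of projected gradient descent on $R$. These do not depend on the data, and $R(\theta_T^\circ)-\min_\Theta R\le1/(2T)$. Apply~\eqref{eq:agg} with $v=\nabla R(\theta_t^\circ)$. By smoothness,
\[
\E\|\theta_{t+1}-\theta_{t+1}^\circ\|\le(2+\sqrt\kappa)\,\E\|\theta_t-\theta_t^\circ\|+(1+\sqrt\kappa)\big(m^{-1/2}+\sigma\sqrt{3d_F}\big).
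\]
The last iterate therefore satisfies
\[
\mathcal E\le\frac1{2T}+(2+\sqrt\kappa)^T\Big(\frac1{\sqrt m}+\frac{\sqrt{3Td_F}}{ms}\Big).
\]
This is $O(1/\ln n)$ when $T$ is a small enough constant multiple of $\ln n$.

\textbf{Very large noise.}
Suppose $s\le1/(4m\sqrt n)$. Consider the losses $\pm\langle e_1,\theta\rangle$, with attackers who follow the protocol. The Kullback--Leibler divergence between the two laws of the messages is $2nT/\sigma^2=2nm^2s^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The average of the two excess risks is therefore at least $3/4$. \qed

\end{document}
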